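# Fast Sampling Rates for Two-Stage and Multistage Stochastic Convex Programs with Log-Concave Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehrotra and Özevin [15] gave an interior point decomposition method for two-stage stochastic convex quadratic programs with finitely many scenarios, leaving continuous distributions to sampling. The general sampling bounds call for order $\epsilon^{-2}$ scenarios to reach accuracy $\epsilon$. We show that order $\epsilon^{-1}$ scenarios per stage suffice, up to a logarithm, when the random data are log-concave and independent across stages. We assume bounded decision sets, costs that are jointly convex in the decisions and the data (as with random right-hand sides), and recourse functions that have bounded range or are Lipschitz in the data. No strong convexity, uniqueness or nondegeneracy is required. For two-stage quadratic programs the bound holds near the central path of the sampled problem and is optimal up to the logarithm. For any number of stages, with recourse functions Lipschitz in the state, it holds for the entire sampled policy and is polynomial in the number of stages.

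## 1. Introduction

This paper concerns the number of scenarios needed to solve stochastic convex programs with continuous data. The basic case is the two-stage stochastic convex quadratic program (TSQP) with a random right-hand side:

$$\min\ \eta(x):=\tfrac12x^TGx+c^Tx+E\rho(x,\xi)\quad\text{s.t. } x\in X:=\{x\in\mathbb R^n: Ax=b,\ x\ge0\},\tag{1.1}$$

where

$$\rho(x,\xi):=\min\{\tfrac12y^THy+d^Ty:\ Wy=\xi-Tx,\ y\in\mathbb R^m_+\}.\tag{1.2}$$

The matrices $G$ and $H$ are positive semidefinite and may vanish. Only $\xi\in\mathbb R^l$ is random.

Zhao [22] in the linear case, and Mehrotra and Özevin [15] in the quadratic case, proved that log-barrier recourse functions form a self-concordant family. With $K$ scenarios this gives a decomposition method that halves the barrier parameter in $O(\sqrt{n+mK})$ Newton steps. The authors of [15] suggest sampling for continuous distributions, and using only some of the scenarios early on the central path. They leave open how many scenarios a given accuracy requires.

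The general answer is of order $\epsilon^{-2}$. This is the bound of Shapiro and Nemirovski [19] for two stages, and the bound per stage of Shapiro [17] for several stages. The same order appears in data-driven inventory control [13, 4], and it cannot be improved for arbitrary distributions. In the experiments of Linderoth, Shapiro and Wright [14], however, modest samples gave very good solutions.

Faster rates are usually derived from growth of the objective around its minimizers. Shapiro and Homem-de-Mello [18] use the sharp minima of discrete piecewise linear problems. Schultz [16] gives conditions for strong convexity of expected linear recourse, with a modulus that depends on the recourse data. Recent analyses assume quadratic growth or a positive definite Hessian [21, 3], and the fast rates of Duan and Wainwright [8] for sequential problems assume stability conditions. Such constants can be arbitrarily poor within a family of problems with bounded costs. The result closest to ours is that of Levi, Perakis and Uichanco [12], who obtained a $1/\epsilon$ behavior for the single-period, single-item newsvendor problem with log-concave demand.

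We show that the $1/\epsilon$ law holds in every dimension and for any number of stages. Suppose that the costs are jointly convex in decisions and data, the decision sets are bounded, and the data are log-concave and stagewise independent. Let $M$ bound either the range of each recourse function in the random data, or its Lipschitz constant in the data times the noise scale. Section 2 makes these assumptions precise. Our results are as follows.

* For TSQP, a point near the sampled central path, at a suitable barrier parameter, is $\epsilon$-optimal with high probability once $K$ is of order $(Mn/\epsilon)\ln(n+mK)$. The numerical data enter only through $M$ (Theorem 4.1). Every method that learns the distribution from samples needs order $Mn/\epsilon$ of them in the worst case (Theorem 4.4).
* With $S$ random stages and recourse functions Lipschitz in the state, order $S^2Mn/\epsilon$ samples per stage, up to a logarithm, make the whole sampled policy $\epsilon$-optimal under the true distribution (Theorem 4.2). For fixed $S$ this lowers the exponent of $1/\epsilon$ in the size of the scenario tree from $2S$ to $S$.
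* In the same setting, the loss from optimizing under wrong distributions is at most linear in their relative entropy (Theorem 4.3).

All the upper bounds come from one inequality: the variance of a cost difference is at most $100M$ times the convexity gap of the expected cost. The expected cost may be flat, but sampling error vanishes in its flat directions. In learning theory an inequality of this type is called a Bernstein condition, and it is known to give fast rates for a single decision [1]. Our contributions are to show that it holds automatically here, and to carry it through many stages without exponential loss. For bounded range we adapt an argument of Delalande and Mérigot [7] and Delalande [6] from optimal transport. For Lipschitz costs we use Hörmander's $L^2$ method in the form of [5].

Section 2 gives the models and assumptions. Section 3 proves the variance inequality. Section 4 describes the sampling schemes and states the theorems, which are proved in Section 5.

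We write $\|\cdot\|$ for the Euclidean norm, $u_+:=\max\{u,0\}$, and $\mathrm{KL}$ for relative entropy. The letter $C$ denotes absolute constants. The *convexity gap* of a function $f$ is

$$J_f(x,x'):=f(x)+f(x')-2f(\bar x),\qquad \bar x:=(x+x')/2.$$

For convex $f$ it is nonnegative, and

$$J_f(x,\bar x)+J_f(\bar x,x')\le J_f(x,x'),\tag{1.3}$$

because the two sides differ by twice the gap between the quarter points of the segment.

## 2. Problem Formulation and Assumptions

A distribution $P$ with support $\Xi\subseteq\mathbb R^l$ is *log-concave* if it has a log-concave density on the affine hull of $\Xi$. We may take this hull to be $\mathbb R^l$. Let $\sigma=\sigma(P)$ be the smallest constant in the Poincaré inequality

$$\operatorname{Var}g\le\sigma^2E\|\nabla g\|^2\qquad\text{for all Lipschitz }g.\tag{2.1}$$

For a normal distribution, $\sigma^2$ is the largest eigenvalue of the covariance matrix. For independent log-concave components it is at most 12 times that eigenvalue [2]. For every log-concave $P$ it is at most $C\ln(l+1)$ times that eigenvalue [11].

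**Definition 2.1** *Let $P$ be log-concave, $X$ a convex set and $M>0$. A function $\ell:X\times\Xi\to\mathbb R$ is $M$-regular if it is jointly convex and one of the following holds:*

*(a) for every $x$, $\ \sup_\xi\ell(x,\xi)-\inf_\xi\ell(x,\xi)\le M$;*

*(b) for every $x$, $\ \ell(x,\cdot)$ is $L$-Lipschitz, where $L\sigma\le M$.*

For TSQP we assume:

**A1** The distribution $P$ of $\xi$ is log-concave.

**A2** $X$ is nonempty and bounded, and $\rho$ is finite and $M$-regular on $X\times\Xi$.

The value function $\rho$ is automatically jointly convex and lower semicontinuous. By Fatou's lemma $\eta$ is lower semicontinuous on $X$, so it has a minimizer $x^*$. Condition (b) holds with $M=L\sigma$ when the equality constraints in (1.2) always have optimal multipliers of norm at most $L$.

The multistage problem has decisions $x_0,\dots,x_S$ and random vectors $\xi_1,\dots,\xi_S$, where $\xi_t$ has distribution $P_t$ and support $\Xi_t$. A *policy* $\pi$ chooses $x_t\in X_t$ as a measurable function of $\xi_1,\dots,\xi_t$. Its cost is

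$$\Phi(\pi):=E\Big[c_0(x_0)+\sum_{t=1}^Sc_t(x_{t-1},x_t,\xi_t)\Big],\qquad \Phi^*:=\inf_\pi\Phi(\pi).\tag{2.2}$$

Given any distributions $\hat P_t$ on $\Xi_t$ with finite means, set $\hat\rho_{S+1}:=0$ and, for $t=S,\dots,1$,

$$\hat V_t(x,\xi):=\min_{y\in X_t}\{c_t(x,y,\xi)+\hat\rho_{t+1}(y)\},\qquad \hat\rho_t(x):=E_{\hat P_t}\hat V_t(x,\xi).\tag{2.3}$$

For this problem we assume:

**A3** The vectors $\xi_t$ are independent and log-concave.

**A4** Each $X_t\subset\mathbb R^n$ is nonempty, compact and convex, with diameter at most $D$. Each $c_t$ is jointly convex and lower semicontinuous. The cost $c_0$ is finite, while the others may take the value $+\infty$.

**A5** There are $M,\Lambda>0$ such that, for every choice of the $\hat P_t$, each $\hat V_t$ is finite on $X_{t-1}\times\Xi_t$, is $M$-regular with respect to $P_t$, and is $\Lambda$-Lipschitz in $x$.

Assumption A5 can be read off the data in two standard cases.

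First, suppose each $c_t$ is finite, $L$-Lipschitz in $\xi$ and $\Lambda$-Lipschitz in its first argument. This happens when violations of linear constraints are penalized by a norm. The minimum in (2.3) inherits both constants, so $M=L\max_t\sigma(P_t)$ works.

Second, suppose the $X_t$ are polytopes and $c_t$ is a convex quadratic $q_t(y)$ restricted to $W_ty=\xi-T_tx$. Suppose this system has a solution in $X_t$ for all $(x,\xi)\in X_{t-1}\times\Xi_t$. Then (a) holds with $M$ equal to the sum of the ranges of the $q_t$ on the $X_t$. Hoffman's error bound and backward induction give a finite $\Lambda$. It may be large, but only its logarithm enters our bounds.

## 3. The Variance Property of Recourse Functions

The goal of this section is the following theorem.

**Theorem 3.1** *Let $P$ be log-concave, let $\ell$ be $M$-regular, and put $f(x):=E\ell(x,\xi)$. For $x,x'\in X$ let $Z:=\ell(x,\xi)-\ell(x',\xi)$. Then*

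$$\operatorname{Var}Z\le100\,M\,J_f(x,x'),\tag{3.1}$$

$$\ln Ee^{\lambda(Z-EZ)}\le450\,\lambda^2M\,J_f(x,x')\qquad\text{for }|\lambda|\le1/(40M).\tag{3.2}$$

### 3.1 Two Estimates for Lipschitz Functions

**Lemma 3.1** *Let $P$ have density $e^{-U}$, with $U$ smooth and convex on $\mathbb R^l$. Let $\ell(s,\xi)$ be smooth and convex on $I\times\mathbb R^l$, where $I$ is an open interval, and $L$-Lipschitz in $\xi$. At every $s$ for which $\partial_s\ell$ is square integrable and $\partial_s^2\ell$ is integrable,*

$$\operatorname{Var}(\partial_s\ell)\le2L\sigma\,E\,\partial_s^2\ell.$$

**Proof.** In this proof $\nabla$ acts on $\xi$, and $\|\cdot\|_2$ is the norm of $L^2(P)$. For a smooth, compactly supported $\psi$ put

$$F:=\nabla\psi,\qquad k:=\nabla U^T\nabla\psi-\Delta\psi.$$

Integration by parts gives

$$E[gk]=E[\nabla g^TF]\qquad\text{for every smooth }g.\tag{3.3}$$

In particular $Ek=0$. Taking $g=\psi$ and using (2.1) gives $\|F\|_2^2\le\sigma\|F\|_2\|k\|_2$, so $\|F\|_2\le\sigma\|k\|_2$. Bochner's identity, with the Frobenius norm, reads

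$$Ek^2=E\|\nabla^2\psi\|_{\rm Fr}^2+E[F^T\nabla^2U\,F]\ \ge\ E\|\nabla^2\psi\|_{\rm Fr}^2.$$

Now take $g=\nabla\ell^TF$ in (3.3). Since $\|\nabla\ell\|\le L$,

$$E[F^T\nabla^2\ell\,F]=E[k\,\nabla\ell^TF]-E[\nabla\ell^T\nabla^2\psi\,F]\le2L\|F\|_2\|k\|_2\le2L\sigma\|k\|_2^2.$$

Let $h:=\partial_s\ell$. The Hessian of $\ell$ in $(s,\xi)$ is positive semidefinite, so $(\nabla h^TF)^2\le\partial_s^2\ell\cdot F^T\nabla^2\ell\,F$. By (3.3) and the Cauchy–Schwarz inequality,

$$(E[hk])^2\le 2L\sigma\,\|k\|_2^2\;E\,\partial_s^2\ell.\tag{3.4}$$

The functions $k$ are dense among the mean-zero functions in $L^2(P)$ [5]. Indeed, if $g\in L^2(P)$ is orthogonal to all of them, then $g$ is a weak, hence smooth, solution of $\Delta g=\nabla U^T\nabla g$. For a smooth cutoff $\chi$ this gives $E\|\nabla(\chi g)\|^2=E[g^2\|\nabla\chi\|^2]$. Letting the cutoff expand shows that $g$ is constant. We may therefore let $k$ tend to $h-Eh$ in (3.4). ∎

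The next lemma starts from the tail argument of Gromov and Milman [9].

**Lemma 3.2** *Let $P$ be log-concave and let $Z$ be a Lipschitz function of $\xi$. Let $b>0$ be at least $\sigma$ times its Lipschitz constant. Then*

*(i) $\operatorname{Var}Z\le6b\,E|Z|$;*

*(ii) $\ln Ee^{\lambda(Z-EZ)}\le\frac92\lambda^2\operatorname{Var}Z$ for $|\lambda|\le1/(20b)$.*

**Proof.** Let $z$ be a median of $Z$ and $Y:=|Z-z|$. For $t\ge0$ the function $g:=\min\{(Z-z-t)_+,2b\}$ vanishes with probability at least $1/2$. Hence $\operatorname{Var}g\ge\frac12Eg^2$, and (2.1) gives

$$2b^2P(Z-z\ge t+2b)\le b^2P(t<Z-z<t+2b).$$

Adding the same bound for $-Z$ yields $P(Y>t+2b)\le\frac13P(Y>t)$. Consequently

$$E\phi((Y-2b)_+)\le\tfrac13E\phi(Y)\tag{3.5}$$

for every increasing smooth $\phi$ with $\phi(0)=0$. The geometric decay of the tails also makes all expectations below finite.

Since $Y^2\le4bY+(Y-2b)_+^2$, inequality (3.5) gives $EY^2\le6bEY$. A median minimizes the mean absolute deviation, so $EY\le E|Z|$. This proves (i).

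For (ii) take $\phi(y)=y^2e^{y/(20b)}$. Considering $y\le8b$ and $y>8b$ separately shows that $\phi(y)\le\frac32y^2+2\phi((y-2b)_+)$. Thus

$$E\phi(Y)\le\tfrac92EY^2\le9\operatorname{Var}Z,$$

where we used $(EZ-z)^2\le\operatorname{Var}Z$. The inequality $e^u\le1+u+\frac12u^2e^{|u|}$ now gives $\ln Ee^{\lambda(Z-z)}\le\lambda(EZ-z)+\frac92\lambda^2\operatorname{Var}Z$. ∎

### 3.2 Proof of Theorem 3.1

Parametrize the segment from $x'$ to $x$ by $s\in[-1,1]$. Write $\ell_s$ for the corresponding function of $\xi$, and $f(s):=E\ell_s$. Put

$$\Gamma:=\ell_1+\ell_{-1}-2\ell_0\ge0,\qquad J:=E\Gamma=J_f(x,x').$$

**Case (a).** The range of $Z=\ell_1-\ell_{-1}$ is at most $2M$, so $\operatorname{Var}Z\le M^2$. This proves (3.1) when $J\ge M$. Otherwise $\Gamma\le5M$, because the range of $\Gamma$ is at most $4M$.

The Prékopa–Leindler inequality states that nonnegative measurable functions with $g_0((\xi+\xi')/2)^2\ge g_{-1}(\xi)g_1(\xi')$ for all $\xi,\xi'$ satisfy $(\int g_0)^2\ge\int g_{-1}\int g_1$. Let $\theta:=1/(2M)$. By joint convexity and log-concavity, the inequality applies to $e^{-\theta\ell_s}$ times the density of $P$. Hence

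$$(Ee^{-\theta\ell_0})^2\ge Ee^{-\theta\ell_{-1}}\,Ee^{-\theta\ell_1}.$$

Let $\tilde P$ have density proportional to $e^{-\theta(\ell_1+\ell_{-1})/2}$ with respect to $P$. This density lies in $[e^{-1/2},e^{1/2}]$. With $Z'$ an independent copy of $Z$ under $\tilde P$, we obtain

$$\tilde Ee^{\theta\Gamma}\ge(\tilde Ee^{\theta\Gamma/2})^2\ge\tilde Ee^{\theta Z/2}\,\tilde Ee^{-\theta Z/2}=\tilde E\cosh\frac{\theta(Z-Z')}2\ge1+\frac{\theta^2}4\operatorname{Var}_{\tilde P}Z.$$

Since $0\le\theta\Gamma\le5/2$, we have $e^{\theta\Gamma}\le1+\frac92\theta\Gamma$. Therefore $\operatorname{Var}_{\tilde P}Z\le36M\tilde E\Gamma$. Returning to $P$ on both sides gives $\operatorname{Var}Z\le36eMJ\le100MJ$.

For $|\lambda|\le1/(40M)$ we have $|\lambda(Z-EZ)|\le1$. Hence $Ee^{\lambda(Z-EZ)}\le1+\lambda^2\operatorname{Var}Z$, and (3.2) follows.

**Case (b).** We first show that

$$\operatorname{Var}(\ell_{1/2}-\ell_{-1/2})\le4L\sigma J.\tag{3.6}$$

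Extend $\ell_s$ to $\mathbb R^l$ by $\inf_{\xi'\in\Xi}\{\ell_s(\xi')+L\|\xi-\xi'\|\}$. This preserves joint convexity and the Lipschitz constant. Convolving $P$ with a normal distribution of covariance $r^2I$ gives a smooth positive log-concave density and raises $\sigma^2$ by at most $r^2$. Means and variances of Lipschitz functions converge as $r\to0$. So it suffices to prove (3.6) for such densities.

Fix $a\in(1/2,1)$ and mollify $\ell$ in $(s,\xi)$ with a kernel of radius less than $1-a$. The result is smooth, convex and $L$-Lipschitz in $\xi$. Its $s$-derivatives grow at most linearly in $\xi$, uniformly for $|s|\le a$, so we may differentiate under the expectation. For the mollified function, Lemma 3.1 and convexity give

$$\operatorname{Var}(\ell_{1/2}-\ell_{-1/2})\le\int_{-1/2}^{1/2}\operatorname{Var}(\partial_s\ell)\,ds\le2L\sigma\,[f'(\tfrac12)-f'(-\tfrac12)]\le2L\sigma\,\frac{f(a)+f(-a)-2f(0)}{a-1/2}.$$

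As the radius tends to zero, dominated convergence gives the inequality between the first and last terms for the original $\ell$. The numerator is then at most $J$. Letting $a\to1$ proves (3.6).

Next write $Z=2(\ell_{1/2}-\ell_{-1/2})+R$, where

$$R=(\ell_1+\ell_0-2\ell_{1/2})-(\ell_{-1}+\ell_0-2\ell_{-1/2}).$$

By (1.3), $|R|\le\Gamma$. Also $R$ is $6L$-Lipschitz, so Lemma 3.2(i) gives $\operatorname{Var}R\le36MJ$. The standard deviation of $Z$ is therefore at most $4\sqrt{MJ}+6\sqrt{MJ}$, which is (3.1). Lemma 3.2(ii) with $b=2M$ gives (3.2). ∎

### 3.3 Changing the Distribution

We now bound the effect of replacing $P$ by another distribution $\hat P$. Put $e(x):=E_{\hat P}\ell(x,\xi)-f(x)$.

**Corollary 3.1** *In the setting of Theorem 3.1, let $\kappa>0$ and $\delta:=1800M\kappa$. The inequality*

$$|e(x)-e(x')|\le\sqrt{\delta J_f(x,x')}+\delta\tag{3.7}$$

*holds*

*(i) for all $x,x'$, if $\mathrm{KL}(\hat P\|P)\le\kappa$;*

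*(ii) for each fixed pair $x,x'$ with probability at least $1-2\exp(-K\kappa)$, if $\hat P$ is the empirical distribution of $K$ independent samples from $P$.*

**Proof.** Write $J=J_f(x,x')$ and fix $0<\lambda\le1/(40M)$. From (3.2) we get

$$|e(x)-e(x')|\le450\lambda MJ+\kappa/\lambda.$$

In case (i) this uses $E_{\hat P}g\le\mathrm{KL}(\hat P\|P)+\ln E_P\exp(g)$. In case (ii) it uses Chernoff's bound. Choose $\lambda=\min\{1/(40M),\sqrt{\kappa/(450MJ)}\}$. The right side is then at most $\sqrt{1800M\kappa J}+80M\kappa$. ∎

The infinitesimal form of Theorem 3.1 bears on the inexact gradients proposed in [15].

**Corollary 3.2** *In the setting of Theorem 3.1, let $x$ be an interior point of $X\subseteq\mathbb R^n$ at which $f$ is twice differentiable and $\ell(\cdot,\xi)$ is almost surely differentiable. Then $\operatorname{Cov}(\nabla_x\ell(x,\xi))\preceq25M\nabla^2f(x)$.*

**Proof.** Apply (3.1) to the points $x\pm tu$, divide by $4t^2$, and let $t\to0$ using Fatou's lemma. ∎

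Thus, for any positive definite Newton matrix $\Omega\succeq\nabla^2f(x)$, the error $\zeta$ of a gradient averaged over $K$ independent scenarios satisfies $E[\zeta^T\Omega^{-1}\zeta]\le25Mn/K$, however ill-conditioned $\Omega$ is.

## 4. The Sampling Schemes

Neither scheme below needs to know the densities. Both take an accuracy or a sample size as input, together with a failure probability $\alpha\in(0,1)$.

### 4.1 The Two-Stage Scheme

Given samples $\xi^1,\dots,\xi^K$, let $w:=(x,y_1,\dots,y_K)\in\mathbb R^\nu$, where $\nu:=n+mK$. The sampled problem is

$$\begin{aligned}\min\ \ &q(w):=\tfrac12x^TGx+c^Tx+\frac1K\sum_{i=1}^K\big(\tfrac12y_i^THy_i+d^Ty_i\big)\\ \text{s.t. }\ &Ax=b,\quad Wy_i=\xi^i-Tx\ \ (i=1,\dots,K),\quad w\ge0.\end{aligned}\tag{4.1}$$

Call a feasible $w>0$ *$\mu$-central* if every $v$ in the null space of the equality constraints satisfies

$$\Big|\frac{\nabla q(w)^Tv}\mu-\sum_j\frac{v_j}{w_j}\Big|\le\frac16\Big(\frac{v^T\nabla^2q\,v}\mu+\sum_j\frac{v_j^2}{w_j^2}\Big)^{1/2}.\tag{4.2}$$

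This says that the Newton decrement of $q/\mu-\sum_j\ln w_j$ is at most $1/6$. When the $y_i$ solve their centering problems, this decrement equals the first-stage decrement $\delta(\mu,x)$ of [15], since the first-stage Hessian is obtained by minimizing the full Hessian form over the $y$-directions. Both algorithms of [15] therefore produce $\mu$-central points.

**Step 1.** Choose $K$ and $\mu$ satisfying (4.3) below.

**Step 2.** Draw $K$ independent samples from $P$ and form (4.1).

**Step 3.** Compute a $\mu$-central point and return its first-stage part $x$.

**Theorem 4.1** *Assume A1 and A2. Let $\epsilon>0$ and suppose that*

$$0<\mu\le\frac{\epsilon}{5(n+mK)},\qquad K\ge\frac{CM}\epsilon\Big(n\ln\frac\epsilon\mu+\ln\frac1\alpha\Big),\tag{4.3}$$

*where $C$ is a sufficiently large absolute constant. With probability at least $1-\alpha$, the first-stage part $x$ of every $\mu$-central point satisfies $\eta(x)\le\eta(x^*)+\epsilon$.*

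For the largest allowed $\mu$, the first logarithm is $\ln(5(n+mK))$. Under the assumptions of [15], the short-step method solves $O(K\sqrt{n+mK})$ second-stage centering problems per halving of the barrier parameter. Up to logarithms, this count is now of order $\epsilon^{-3/2}$. With the general sample size it is of order $\epsilon^{-3}$.

### 4.2 The Multistage Scheme

**Step 1.** For each $t$ draw $K$ samples from $P_t$, all independently. Let $\hat P_t$ be their empirical distribution.

**Step 2.** Define $\hat V_t$ and $\hat\rho_t$ by (2.3).

**Step 3.** Choose $\hat x_0$ to minimize $c_0+\hat\rho_1$ over $X_0$. On observing the actual $\xi_t$, choose $\hat x_t$ to attain $\hat V_t(\hat x_{t-1},\xi_t)$.

Let $\hat\pi$ be any measurable policy obtained in this way. Its cost $\Phi(\hat\pi)$ is evaluated under the true distributions.

**Theorem 4.2** *Assume A3–A5. With probability at least $1-\alpha$,*

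$$\Phi(\hat\pi)-\Phi^*\le\frac{CS^2M}K\Big[n\ln\Big(2+\frac{\Lambda DK}M\Big)+\ln\frac S\alpha\Big].$$

Steps 2 and 3 also make sense for other models $\hat P_t$, such as fitted parametric distributions.

**Theorem 4.3** *Assume A3–A5, and construct $\hat\pi$ from any distributions with $\mathrm{KL}(\hat P_t\|P_t)<\infty$. Then*

$$\Phi(\hat\pi)-\Phi^*\le9000\,M\Big(\sum_{t=1}^S\sqrt{\mathrm{KL}(\hat P_t\|P_t)}\Big)^2.$$

The $\hat P_t$ need not be log-concave. Our last theorem shows that the rate $Mn/K$ cannot be improved, even for two-stage linear programs.

**Theorem 4.4** *Let $n$ be even and $K\ge n$. There are data for (1.1)–(1.2) with $G=0$ and $H=0$, and a finite family of distributions satisfying A1 and A2 with $M=1$, with the following property. Every rule that maps $K$ independent samples to a point $\hat x\in X$ has $E\eta(\hat x)-\eta(x^*)\ge n/(CK)$ for some distribution in the family.*

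## 5. Convergence Analysis for the Two-Stage and Multistage Schemes

### 5.1 Sample Size of the Two-Stage Scheme

Let $\hat\eta(x)$ be the optimal value of (4.1) with $x$ fixed. It is the sample average of the $M$-regular function $\frac12x^TGx+c^Tx+\rho(x,\xi)$. Put

$$f:=\eta-\eta(x^*),\qquad \hat f:=\hat\eta-\hat\eta(x^*).$$

We have no Lipschitz bound in $x$, so we cannot control $\hat f-f$ on all of $X$ by a fine grid. Instead we show that a good sampled solution becomes a good true solution after a slight move toward a fixed point. We then show that every central point is the result of such a move.

**Lemma 5.1** *Assume A1 and A2. Let $\gamma>0$, $0<\tau\le1/8$, and*

$$K\ge5400\,\frac M\gamma\Big(n\ln\frac{200}\tau+\ln\frac2\alpha\Big).$$

*There is a point $x^\circ\in X$ such that, with probability at least $1-\alpha$,*

*(i) $\hat f(x^\circ)\le2\gamma$;*

*(ii) every $z\in X$ with $\hat f(z)\le2\gamma$ satisfies $f((1-\tau)z+\tau x^\circ)\le5\gamma$;*

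*(iii) $\hat f\ge-\gamma$ on $X$.*

**Proof.** We work in the affine hull of $X$, of dimension $k\le n$. The case $k=0$ is trivial. Let $\mathcal F_j:=\{x\in X:f(x)\le j\gamma\}$. These sets are compact and convex. They have nonempty interior, because $f$ is convex and bounded above on the polytope $X$.

The average of $\operatorname{vol}(\mathcal F_1\cap(2x-\mathcal F_1))$ over $x\in\mathcal F_1$ equals $2^{-k}\operatorname{vol}\mathcal F_1$, by Fubini's theorem [20]. Choose $x^\circ$ so that the symmetric body

$$B:=(\mathcal F_1-x^\circ)\cap(x^\circ-\mathcal F_1)$$

has at least this volume. Distances below are measured in the norm with unit ball $B$.

Let $\mathcal N_1$ be a $\frac12$-net of $x^\circ+B$ with at most $5^k$ points. Comparing support functions shows that its convex hull contains $x^\circ+\frac12B$.

Let $\mathcal N_2$ be a maximal $\frac\tau8$-separated subset of $X\cap(\mathcal F_5+\frac12B)$. Convexity gives $\mathcal F_5\subseteq x^*+5(\mathcal F_1-x^*)$, so $\mathcal F_5+B$ lies in a translate of $6\mathcal F_1$. Packing balls of radius $\tau/16$ into this set gives $|\mathcal N_2|\le(192/\tau)^k$. The two nets do not depend on the sample and have at most $(200/\tau)^n$ points together.

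Since $x^*$ is optimal, $J_\eta(x,x^*)\le f(x)$. Apply Corollary 3.1(ii) with $\delta=\gamma/3$ and $x'=x^*$. With probability at least $1-\alpha$,

$$|\hat f(x)-f(x)|\le\sqrt{\delta f(x)}+\delta\le\tfrac12(f(x)+\gamma)\qquad\text{for all }x\in\mathcal N_1\cup\mathcal N_2.\tag{5.1}$$

Assume (5.1). Then $\hat f\le2\gamma$ on $\mathcal N_1$, and hence on $x^\circ+\frac12B$. This proves (i).

For (ii) put $x:=(1-\tau)z+\tau x^\circ$. For every $u$ on the segment $[x^\circ,x]$, the ball $u+\frac\tau2B$ lies in the convex hull of $z$ and $x^\circ+\frac12B$. So it lies in $X$, and $\hat f\le2\gamma$ on it.

Suppose $x\notin\mathcal F_5$, and let $u$ be the last point of the segment in $\mathcal F_5$. There is a linear functional $g$ with $g\le g(u)$ on $\mathcal F_5$ and $\max_Bg=1$. Choose $v\in B$ with $g(v)=1$, and $u'\in\mathcal N_2$ within distance $\tau/8$ of $u+\frac\tau4v$. Then $g(u')>g(u)$, so $f(u')>5\gamma$, and (5.1) gives $\hat f(u')>2\gamma$. But $u'\in u+\frac\tau2B$, a contradiction. This proves (ii).

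For (iii) we may assume $\hat f(z)\le2\gamma$. By (ii) some $u'\in\mathcal N_2$ is within distance $\tau/8$ of $(1-\tau)z+\tau x^\circ$. Thus $u'=(1-\tau)z+\tau u''$ with $u''\in x^\circ+\frac18B$. By (5.1) and convexity,

$$-\gamma/2\le\hat f(u')\le(1-\tau)\hat f(z)+2\tau\gamma.$$

Since $\tau\le1/8$, it follows that $\hat f(z)\ge-\gamma$. ∎

**Proof of Theorem 4.1.** Put $\gamma:=\epsilon/5$, $\theta:=\mu/(7\gamma)$ and $\tau:=\theta/(1+\theta)$. Then $\nu\mu\le\gamma$, $\theta\le1/7$ and $\mu/(8\gamma)\le\tau\le1/8$. Since $\epsilon/\mu\ge5$, condition (4.3) with $C$ large implies the hypothesis of Lemma 5.1. Assume its three conclusions.

Let $w$ be $\mu$-central, with first-stage part $x$. For any feasible $w'=w+v$ put

$$p:=\sum_jw'_j/w_j\ge0,\qquad r:=v^T\nabla^2q\,v/\mu\ge0.$$

The right side of (4.2) is at most $\frac16(\sqrt r+p+\nu)$, and $\sqrt r\le(\nu+r)/2$. Hence

$$\nabla q(w)^Tv\ge\mu\big(\tfrac56p-\tfrac1{12}r\big)-\tfrac54\gamma,\tag{5.2}$$

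$$q(w')-q(w)\ge\tfrac56\mu\big(p+\tfrac12r\big)-\tfrac54\gamma.\tag{5.3}$$

Taking $w'$ to be $x^*$ with its optimal recourse gives $q(w)\le\hat\eta(x^*)+\frac54\gamma$.

Now take $w'$ to be $x^\circ$ with its optimal recourse. By (i) and (iii),

$$q(w')-q(w)\le\hat f(x^\circ)-\hat f(x)\le3\gamma.$$

Then (5.3) gives $p+r/2\le6\gamma/\mu$. In particular $\theta p<1$, so $w^+:=w-\theta v$ is nonnegative and hence feasible. By (5.2) and $\mu r\le12\gamma$,

$$q(w^+)-q(w)\le\theta\big(\tfrac54\gamma+\tfrac1{12}\mu r\big)+\tfrac12\theta^2\mu r\le\tfrac9{28}\gamma+\tfrac6{49}\gamma<\tfrac12\gamma.$$

The first-stage part $z$ of $w^+$ therefore satisfies $\hat f(z)\le2\gamma$. Since $x=(1-\tau)z+\tau x^\circ$, conclusion (ii) gives $f(x)\le5\gamma=\epsilon$. ∎

### 5.2 Sample Size of the Multistage Scheme

Applying a two-stage bound recursively can lose a constant factor at every stage. We avoid this by comparing three complete policies: $\hat\pi$, a competitor, and their average. Define

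$$\bar\rho_t(x):=E_{P_t}\hat V_t(x,\xi),\qquad e_t:=\hat\rho_t-\bar\rho_t.$$

Thus $e_t$ is the error due to stage $t$ alone, with the later stages kept as in the model.

**Proposition 5.1** *Assume A3–A5. Suppose that, for $t=1,\dots,S$ and all $x,x'\in X_{t-1}$,*

$$|e_t(x)-e_t(x')|\le\sqrt{\delta_tJ_{\bar\rho_t}(x,x')}+\delta_t.\tag{5.4}$$

*Then $\Phi(\hat\pi)-\Phi^*\le5\big(\sum_t\sqrt{\delta_t}\big)^2$.*

**Proof.** The models $\hat P_t$ are fixed, and expectations refer to the true process. The functions $\hat\rho_t$ and $\bar\rho_t$ are bounded. Each $c_t$ has an affine minorant, so a policy of finite cost has integrable stage costs.

Let $\hat v:=\min_{X_0}(c_0+\hat\rho_1)$. For a policy $\pi=(x_t)$ of finite cost define

$$a_0(\pi):=c_0(x_0)+\hat\rho_1(x_0)-\hat v,$$

$$a_t(\pi):=E\big[c_t(x_{t-1},x_t,\xi_t)+\hat\rho_{t+1}(x_t)-\hat V_t(x_{t-1},\xi_t)\big].$$

These numbers are nonnegative. The policy $\hat\pi$ has finite cost, and they all vanish for it. By independence, $E\hat V_t(x_{t-1},\xi_t)=E\bar\rho_t(x_{t-1})$. Set $\bar\rho_{S+1}=e_{S+1}=0$. Telescoping, as in the performance difference identity of [10], gives for $t=1,\dots,S+1$

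$$\sum_{s<t}Ec_s+E\bar\rho_t(x_{t-1})=\hat v+\sum_{s<t}a_s(\pi)-\sum_{s=1}^tEe_s(x_{s-1}).\tag{5.5}$$

Fix a competitor $\pi$ of finite cost and put

$$a:=\sum_{s=0}^Sa_s(\pi),\qquad j:=\max_{1\le t\le S}EJ_{\bar\rho_t}(x_{t-1},\hat x_{t-1}),\qquad r:=\sum_{t=1}^S\sqrt{\delta_t}.$$

Subtract (5.5) for $\pi$ from (5.5) for $\hat\pi$, with $t=S+1$. Using (5.4), Jensen's inequality and $\sum_t\delta_t\le r^2$, we obtain

$$\Phi(\hat\pi)-\Phi(\pi)\le-a+r\sqrt j+r^2.\tag{5.6}$$

It remains to bound $j$ in terms of $a$. The average $\pi':=(\pi+\hat\pi)/2$ is a policy of finite cost, by convexity. Add the identities (5.5) for $\pi$ and $\hat\pi$, and subtract twice the identity for $\pi'$. The stage costs contribute a nonnegative amount on the left, and $a_s(\pi')\ge0$. Therefore

$$EJ_{\bar\rho_t}(x_{t-1},\hat x_{t-1})\le a+\sum_{s=1}^tE|J_{e_s}(x_{s-1},\hat x_{s-1})|.$$

Apply (5.4) to each half of a segment and use (1.3). This gives

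$$|J_{e_s}(x,x')|\le\sqrt{2\delta_sJ_{\bar\rho_s}(x,x')}+2\delta_s.$$

Consequently

$$j\le a+\sqrt2\,r\sqrt j+2r^2.\tag{5.7}$$

Adding (5.6) and (5.7) eliminates $a$:

$$\Phi(\hat\pi)-\Phi(\pi)\le(1+\sqrt2)\,r\sqrt j-j+3r^2\le\Big(\frac{(1+\sqrt2)^2}4+3\Big)r^2\le5r^2.$$

Taking the infimum of $\Phi(\pi)$ completes the proof. ∎

**Proof of Theorem 4.3.** Log-concave distributions have exponential moments, so finite relative entropy implies that each $\hat P_t$ has a finite mean. By A5 and Corollary 3.1(i) applied to $\hat V_t$, inequality (5.4) holds with $\delta_t=1800M\,\mathrm{KL}(\hat P_t\|P_t)$. Apply Proposition 5.1. ∎

**Proof of Theorem 4.2.** Fix $t$ and condition on the samples of stages $t+1,\dots,S$. Then $\hat V_t$ is a fixed $M$-regular function, and the samples of stage $t$ are still independent draws from $P_t$.

Choose a net of $X_{t-1}$ with covering radius $M/(\Lambda K)$ and at most $(1+2\Lambda DK/M)^n$ points. Put

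$$\delta:=\frac{1800M}K\Big[2n\ln\Big(1+\frac{2\Lambda DK}M\Big)+\ln\frac{2S}\alpha\Big].$$

By Corollary 3.1(ii) and a union bound, with probability at least $1-\alpha/S$ inequality (5.4) holds with $\delta_t=\delta$ for all pairs of net points.

Both $\hat\rho_t$ and $\bar\rho_t$ are $\Lambda$-Lipschitz. Replacing $x,x'$ by their nearest net points therefore changes each of $e_t(x)-e_t(x')$ and $J_{\bar\rho_t}(x,x')$ by at most $4M/K\le\delta$. Hence, for all $x,x'$,

$$|e_t(x)-e_t(x')|\le\sqrt{\delta\,(J_{\bar\rho_t}(x,x')+\delta)}+2\delta\le\sqrt{\delta J_{\bar\rho_t}(x,x')}+3\delta.$$

With probability at least $1-\alpha$, inequality (5.4) thus holds at every stage with $\delta_t=3\delta$. Proposition 5.1 gives $\Phi(\hat\pi)-\Phi^*\le15S^2\delta$, which is the stated bound. ∎

### 5.3 The Lower Bound

**Proof of Theorem 4.4.** We use Assouad's method. Let $n=2k$, and index coordinates by pairs $(i,j)$ with $i\le k$ and $j\in\{1,2\}$. Take

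$$X=\{x\ge0:\ x_{i1}+x_{i2}=1\text{ for all }i\},\qquad\rho(x,\xi)=\sum_{i,j}(\xi_{ij}-x_{ij})_+,$$

$$\Xi=\Big\{\xi\in[-k,1]^{2k}:\ \sum_{i,j}(\xi_{ij})_+\le1\Big\}.$$

This is linear simple recourse, and $0\le\rho\le1$ on $X\times\Xi$.

Let $P_0$ be uniform on the convex set $\Xi$. For $r\le2k$ and $0\le s\le1$, the points of $[-k,1]^r$ whose positive parts sum to at most $s$ have volume

$$\sum_i\binom ri k^{r-i}\frac{s^i}{i!}\in[k^r,5k^r].$$

Hence under $P_0$ each coordinate has density between $1/(5k)$ and $5/k$ on $[0,1]$.

Put $a:=\sqrt{k/(28K)}\le1/2$. For $\omega\in\{1,2\}^k$ define

$$\frac{dP_\omega}{dP_0}=\frac1z\Big(1-a\sum_i(\xi_{i\omega_i})_+\Big).$$

The normalizer $z\in[1/2,1]$ is independent of $\omega$, by symmetry. The density is concave and lies in $[1/2,2]$, so $P_\omega$ is log-concave.

Write $Y:=\xi_{i\omega_i}$, and $Y'$ for the other coordinate of pair $i$. Under $P_\omega$ we have $\eta(x)=\sum_i\phi(x_{i\omega_i})$, where

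$$\phi(u):=E_\omega(Y-u)_++E_\omega(Y'-1+u)_+$$

does not depend on $i$ or $\omega$. Exchanging $Y$ and $Y'$ preserves $P_0$, and $Y_++Y'_+\le1$. Therefore

$$\phi'(\tfrac12)=\frac azE_0\big[(Y_+-Y'_+)\mathbf 1_{\{Y>1/2\}}\big]\ge aE_0(2Y-1)_+\ge\frac a{20k}.$$

Also $\phi''\le20/k$ on $[0,1]$. Comparison with $u=\frac12-\frac a{400}$ shows that

$$\phi(u)-\min_{[0,1]}\phi\ge\frac{a^2}{16000\,k}\qquad\text{for }\tfrac12\le u\le1.\tag{5.8}$$

A decision $\hat x$ yields a guess of each $\omega_i$, namely the index of a smaller coordinate in pair $i$. Every wrong guess incurs the loss (5.8). If $\omega$ and $\omega'$ differ only in position $i$, then

$$\mathrm{KL}(P_\omega\|P_{\omega'})\le\chi^2(P_\omega\|P_{\omega'})\le4a^2E_0(Y_+-Y'_+)^2\le\frac{14a^2}k=\frac1{2K}.$$

By Pinsker's inequality, the laws of the $K$ samples are within total variation distance $1/2$. For uniformly random $\omega$, each guess is therefore wrong with probability at least $1/4$. The average loss is at least $a^2/64000$, which is an absolute constant times $n/K$. ∎

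## 6. Concluding Remarks

For regular recourse functions with log-concave data, sampling error is controlled by the curvature of the expected cost. This is why no lower bound on that curvature is needed. It also supports the suggestion in [15] to use few scenarios early: up to a logarithm, the number required doubles when the target accuracy is halved.

Neither structural assumption can simply be dropped. On $X=[-1,1]$, take the jointly convex cost $|x-\xi|$, with $\xi\in\{-1,1\}$ of unknown mean $\pm\epsilon$. Alternatively, take the cost $x\xi$, with $\xi$ normal of variance one and unknown mean $\pm\epsilon$. In both cases an $\epsilon/2$-optimal decision reveals the sign of the mean, which takes order $\epsilon^{-2}$ samples. In particular, the results do not extend to random cost vectors.

Theorem 4.2 bounds the sample size, not the time needed to solve the sampled multistage problem. Our lower bound concerns two stages, and we do not know whether the factor $S^2$ can be reduced to $S$.
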